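# Decorrelation without independence: regression adjustment under unknown designs and unknown interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the design-based setting, regression adjustment with an arbitrary learner is known to match its oracle under a consistency assumption alone. The existing guarantees rest on exact independence between the fitting and averaging stages, and arranging it requires knowledge of the design and of the interference among units. We remove this requirement. Our estimator takes the pointwise median of three subsample fits, and uses only the marginal treatment probabilities. Its distance from the classical oracle is bounded non-asymptotically by a multiple of the learner's error, for dependent designs and with interference. Under Bernoulli assignment without interference, the bound recovers the main theorem of Su, Mou, Ding and Wainwright up to constants. A second estimator handles interference, such as competition, whose graph may be complete. Lower bounds identify a sharp threshold: under bounded but unknown dependence, consistency of the learner guarantees oracle behavior if and only if it holds at a training size of order at most $\sqrt n$.

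## 1 Introduction

Covariates that predict the outcomes of a randomized experiment can be used to estimate the treatment effect more precisely. The benchmark for such an adjustment is an oracle that is handed good prediction functions in advance. A feasible method has to learn these functions from the experiment itself, which correlates them with the treatments. The resulting bias is negligible for low-dimensional least squares [Lin13], but not for richer models [LD21].

Su, Mou, Ding and Wainwright [SMDW23] showed how to avoid this bias for an arbitrary learner. They consider Bernoulli assignment without interference, and construct independent random subsets for fitting and for averaging. Their Theorem 1 states that, with probability at least $1-\delta$,
$$
\sqrt n\,|\hat\tau_{\rm dc}-\hat\tau_{\rm dc.oracle}|\le\Big(\frac{\varepsilon_1}{\pi_M}+\frac{\varepsilon_0}{\pi_{\bar M}}\Big)\sqrt{\log(4/\delta)}. \tag{1}
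$$
Here $\varepsilon_1,\varepsilon_0$ bound the errors of the fitted functions, and $\pi_M,\pi_{\bar M}$ are the fractions of units used for averaging. Any consistent learner therefore suffices. They leave dependent designs and Markovian experiments as open directions.

Later work has extended this principle. Lu, Shi, Liu and Ding [LSLD25] introduced conditional cross-fitting, which uses all units in both stages and covers Bernoulli, completely randomized and stratified experiments; see [ADHT26] for survey sampling. Yu, Zhao and Liu [YZL26] allow interference along a known network, by deleting from each training set the units affected by the evaluation fold; see also [ESEB22]. These splitting schemes use the dependence structure to engineer exact independence. That structure is often unavailable. Strata and clusters may be masked, a design may admit no independent split, and the interference graph is rarely recorded. This raises the following question:

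> Does a bound of the form (1) survive when the analyst knows nothing about the experiment except each unit's probability of treatment?

We show that it does, and determine the price. Suppose that the learner has error $\varepsilon$ when trained on a fraction $q$ of one half of the units. Theorem 1 gives an estimator for which
$$
\sqrt n\,|\hat\tau-\hat\tau_{\rm oracle}|\lesssim\varepsilon\Big\{\kappa\sqrt{\log(2/\delta)}+\frac{q\,\bar d\sqrt n}{\delta}\Big\}.
$$
The parameter $\kappa$ is a concentration constant of the design. The parameter $\bar d$ counts the records in the opposite half that respond to one unit's treatment, whether through the design or through interference. The estimator uses neither parameter, and the outcomes need not be bounded.

When the halves are independent, we have $\bar d=0$. When they are not, the extra term is harmless for training sets of size $\sqrt n/\bar d$. Theorem 2 gives a similar bound in which only the number of outcomes that actually change matters, so that the interference graph may be complete. Theorem 3 shows that no estimator can avoid the $\sqrt n$ threshold. An unknown design forces it even without interference, and unknown interference forces it even under Bernoulli assignment.

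Section 2 describes the setting and the estimator, and Section 3 states the upper and lower bounds. Section 4 applies them to concrete designs and learners. The theorems are proved in Section 5, open questions appear in Section 6, and the corollaries are proved in the appendix.

**Connection to existing methodology:** Robust aggregation of subsample fits is an established idea, both in prediction [Büh03] and in differential privacy [NRS07, DF18]. Closest in purpose are two papers that replace sample splitting by stability. Chen, Syrgkanis and Austern [CSA22] do so for i.i.d. data, using bagging with subsamples of size $o(\sqrt n)$. Cao and Leung [CL25] do so for weakly dependent data and learners satisfying a neighborhood stability condition. Their conclusions are asymptotic and concern random outcomes. Ours are finite-sample and design-based, assume only accuracy of the learner, and come with lower bounds. Sävje, Aronow and Hudgens [SAH21] study unadjusted estimators under unknown interference.

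The couplings in Theorem 1 are of the kind used in Stein's method [BHJ92]. The proof of Theorem 2 borrows from Nguyen-Cung and Nguyen [NN26] the idea of reading an exponential moment as an expected number of fixed points. Their inequality needs a uniform stability constant, which is unavailable here, so we count the fixed points differently.

**Notation:** We write $[n]=\{1,\dots,n\}$, $\langle u,v\rangle_n=n^{-1}\sum_iu_iv_i$ and $\|u\|_n^2=\langle u,u\rangle_n$. The Euclidean norm is $\|\cdot\|_2$, and $z_A$ is the restriction of a vector $z$ to $A\subseteq[n]$. A function of the covariates is identified with its vector of $n$ values.

## 2 Problem set-up and the median method

We first define the oracle and the accuracy assumption. We then show why splitting alone fails, and introduce the estimator.

### 2.1 Problem set-up

There are $n$ units with fixed covariates. The treatment vector $T\in\{0,1\}^n$ has an arbitrary law, called the design, with known marginals $\pi_i=\mathbb P(T_i=1)\in(0,1)$. Unit $i$ has a deterministic outcome function $y_i:\{0,1\}^n\to\mathbb R$, and we observe $T$ and $Y_i=y_i(T)$. The estimand is the direct effect [HH08]
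$$
\tau^*=\frac1n\sum_{i=1}^n\big\{\mathbb E[Y_i\mid T_i=1]-\mathbb E[Y_i\mid T_i=0]\big\}.
$$
Without interference, it equals the average treatment effect under every design.

Given predictions $f_1,f_0\in\mathbb R^n$ for the two arms, the usual adjusted estimator can be written as
$$
\hat\tau(g)=\frac1n\sum_{i=1}^n(T_i-\pi_i)\Big\{\frac{Y_i}{\pi_i(1-\pi_i)}-g_i\Big\},\qquad g_i=\frac{f_{1,i}}{\pi_i}+\frac{f_{0,i}}{1-\pi_i}. \tag{2}
$$
Fix deterministic targets $f_1^*,f_0^*$, with associated vector $g^*$. Our upper bounds allow any targets. The standard choice is the least-squares projection of $\mu_t=(\mathbb E[Y_i\mid T_i=t])_{i\le n}$ onto a function class. The classical oracle $\hat\tau_{\rm oracle}=\hat\tau(g^*)$ is unbiased for $\tau^*$, and
$$
\hat\tau(g)-\hat\tau_{\rm oracle}=-\frac1n\sum_{i=1}^n(T_i-\pi_i)(g_i-g_i^*). \tag{3}
$$

A *learner* receives all covariates, the records $(j,T_j,Y_j)$ for $j$ in a training set $S$, and an independent random seed. It returns predictions for both arms, and hence a vector $g(S)$ through (2).

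We divide the units into halves $I_1,I_2$. By *random halves* we mean that this is done with fair coins independent of $T$. Theorem 1 also allows any other partition, provided that $\mathbb P(T_i=1\mid I_1,I_2)=\pi_i$. A *$q$-sample* of a half retains each of its units independently with probability $q\in(0,1]$. Our only assumption on the learner is that a $q$-sample $S$ of either half satisfies
$$
\mathbb P\big(\|g(S)-g^*\|_n>\varepsilon(q,\delta)\big)\le\delta. \tag{4}
$$
The probability is over all sources of randomness. When $\pi_i\equiv\pi$, error bounds $\varepsilon_1,\varepsilon_0$ for the two arms, each failing with probability at most $\delta/2$, give (4) with $\varepsilon=\varepsilon_1/\pi+\varepsilon_0/(1-\pi)$.

### 2.2 Standard sample splitting

Consider a matched-pairs design with random halves, and let $i'$ be the partner of $i$. A local learner may distort its prediction near each treated training point, and in particular at that point's partner. A stylized example is
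$$
g(S)_i=g_i^*+\varepsilon q^{-1/2}\,\mathbf 1\{i'\in S,\ T_{i'}=1\}.
$$
As $qn\to\infty$, its error is $(1+o_{\mathbb P}(1))\,\varepsilon/2$.

Suppose that we adjust each half using one fit from the other half. About $qn/4$ predictions are distorted, and all belong to control units. By (3), the rescaled distance from the oracle is $(1+o_{\mathbb P}(1))\,\varepsilon\sqrt{qn}/8$. A bound of the form (1) thus fails by the square root of the training size, however slowly that size grows.

### 2.3 Decorrelation via the median of three fits

- **Step I:** From each half $I_a$, draw three independent $q$-samples $S_{a,1},S_{a,2},S_{a,3}$, which may overlap. Run the learner on each, with independent seeds.
- **Step II:** For each unit $i\notin I_a$, set
$$
\hat g_i=\operatorname{median}\big\{g(S_{a,1})_i,\ g(S_{a,2})_i,\ g(S_{a,3})_i\big\}.
$$
Return $\hat\tau_{\rm med}=\hat\tau(\hat g)$.

The median of three numbers lies between any two of them. If one sample happens to carry information about $T_i$, the error of $\hat g_i$ is therefore still controlled by the other two fits.

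### 2.4 Two measures of dependence

Let $\kappa$ be a constant such that, for all $A\subseteq[n]$ and $v\in\mathbb R^n$,
$$
\mathbb E\Big[\exp\big\{v^\top(T-\mathbb E[T\mid T_A])\big\}\ \Big|\ T_A\Big]\le\exp\big(\kappa^2\|v\|_2^2/2\big). \tag{5}
$$
This is a property of the design alone. Independent assignments have $\kappa=1/2$.

Let $N_j$ consist of $j$ and all coordinates on which $y_j$ depends. For each unit $i$, choose a coupling $(T^{i,1},T^{i,0})$ of the laws of $T$ given $T_i=1$ and given $T_i=0$. Define
$$
\mathcal D_i=\big\{j\text{ in the half opposite to }i:\ T^{i,1}_{N_j}\ne T^{i,0}_{N_j}\big\},\qquad d_i^2=\mathbb E|\mathcal D_i|^2,\qquad \bar d^{\,2}=\frac1n\sum_{i=1}^nd_i^2. \tag{6}
$$
For a random partition, both definitions are applied conditionally on it, and $\kappa,\bar d$ denote almost sure upper bounds. The neighborhoods and couplings appear only in the analysis.

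## 3 Main guarantees

We give the general bound first, then a bound that dispenses with neighborhoods, and finally the lower bounds.

### 3.1 Non-asymptotic bounds on $\hat\tau_{\rm med}$

**Theorem 1.** *Consider any design, any outcome functions, and any learner satisfying (4). For all $q\in(0,1]$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\sqrt n\,|\hat\tau_{\rm med}-\hat\tau_{\rm oracle}|\le\varepsilon(q,\delta/18)\Big\{3\kappa\sqrt{\log(12/\delta)}+\frac{9\,q\,\bar d\sqrt n}{\delta}\Big\}. \tag{7}
$$

The proof is in Section 5.1.

Under Bernoulli$(\pi)$ assignment without interference, we have $\kappa=1/2$ and $\bar d=0$. Take random halves and $q=1$. Since the learner may discard records, (7) recovers (1) up to numerical constants whenever at most half of each arm is used for fitting. The comparison is now with the classical oracle, whose variance is no larger than that of the oracle in (1). This case is within the scope of cross-fitting [LSLD25].

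The new content is the case $\bar d>0$. Partial knowledge of the experiment helps, because (6) counts only dependence across the partition. For instance, if the halves respect the known clusters of a cluster-randomized trial with independent clusters, only spillovers between clusters contribute.

Along a sequence of experiments, suppose that $\kappa=O(1)$, that $q\bar d\sqrt n=O(1)$, and that $\|g(S)-g^*\|_n=o_{\mathbb P}(1)$ for each half. Applying (7) for each fixed $\delta$ gives
$$
\sqrt n\,(\hat\tau_{\rm med}-\hat\tau_{\rm oracle})=o_{\mathbb P}(1). \tag{8}
$$
The estimator then inherits any limit law of $\sqrt n(\hat\tau_{\rm oracle}-\tau^*)$, however slowly the learner converges.

### 3.2 Interference without small neighborhoods

Suppose that a fixed number of jobs go to the applicants with the highest scores, with ties broken by index. Treatment changes only an applicant's own score, and the outcome is whether the applicant is hired. Every $N_j$ may equal $[n]$, yet changing one treatment changes at most one other outcome. This suggests the sensitivities
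$$
c_j=\max_{z\in\{0,1\}^n}\#\{i\ne j:\ y_i(z)\ne y_i(z^{\oplus j})\},\qquad \bar c^{\,2}=\frac1n\sum_{j=1}^nc_j^2,
$$
where $z^{\oplus j}$ is $z$ with coordinate $j$ flipped. The sizes of the changes are unrestricted.

For this setting we aggregate more fits. Given $x\in\mathbb R^K$ with empirical quantile function $Q_x$, its interquartile mean is
$$
\operatorname{IQM}(x)=2\int_{1/4}^{3/4}Q_x(p)\,dp.
$$
Take random halves, and split each into $K$ blocks using independent uniform labels. Run the learner on every block. Let $\hat g_i$ be the interquartile mean of the $K$ predictions for unit $i$ from the opposite half, and put $\hat\tau_{\rm iqm}=\hat\tau(\hat g)$. Each block is a $q$-sample with $q=1/K$.

The design now enters through
$$
\Lambda=\log\max_z\frac{\mathbb P(T=z)}{\prod_i\pi_i^{z_i}(1-\pi_i)^{1-z_i}}.
$$
Bernoulli designs have $\Lambda=0$, and complete randomization has $\Lambda\le\log(n+1)$. Rerandomization that preserves the marginals and accepts with probability $p$ adds at most $\log(1/p)$.

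**Theorem 2.** *Consider any design, any outcome functions, and any learner satisfying (4). Let $q=1/K$, $\delta\in(0,1)$ and $L=\Lambda+\log(16/\delta)$. With probability at least $1-\delta$,*
$$
\sqrt n\,|\hat\tau_{\rm iqm}-\hat\tau_{\rm oracle}|\le\varepsilon(q,\delta/64)\big\{6\sqrt L+384\,q\,\bar c\sqrt n\,L\big\}. \tag{9}
$$

The proof is in Section 5.2.

### 3.3 Lower bounds

In the next result, an estimator is any possibly randomized function of $(T,Y)$. It may depend on the family of experiments, but not on the member. Within each family the covariates are common, $\pi_i\equiv1/2$, and the targets are least-squares projections onto a common linear class. Training sets are $q$-samples of random halves.

**Theorem 3.** *There are universal constants $n_0$ and $\gamma_0$ such that the following hold.*

*(a) Unknown design. For $n\ge n_0$, there is a finite family of experiments with binary outcomes, no interference, $\kappa\le1$, $\bar d\le1$, and a linear class of dimension at most $\sqrt n$. A single learner satisfies*
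$$
\mathbb E\|g(S)-g^*\|_n^2\le\frac{3}{q\sqrt n}
$$
*on every member and for every $q$. Yet every estimator $\hat\tau$ satisfies, on some member,*
$$
\mathbb P\big(\sqrt n\,|\hat\tau-\hat\tau_{\rm oracle}|\ge1/320\big)\ge1/4.
$$

*(b) Unknown interference. Let $D$ be a positive integer, $\varepsilon>0$ and $q\in(0,1]$, and suppose that $\gamma=\min\{qD\sqrt n,\ \sqrt n/D\}\ge\gamma_0$. There is a finite family of Bernoulli experiments with $\max_jc_j\le D$, and a single learner, such that on every member*
$$
\mathbb E\|g(S)-g^*\|_n^2\le\varepsilon^2\qquad\text{and}\qquad n\operatorname{var}(\hat\tau_{\rm oracle})\le\varepsilon^2.
$$
*Yet every estimator $\hat\tau$ satisfies, on some member,*
$$
\mathbb P\Big(\sqrt n\,\min\{|\hat\tau-\hat\tau_{\rm oracle}|,\ |\hat\tau-\tau^*|\}\ge\frac{\varepsilon\gamma}{512\log\gamma}\Big)\ge1/4.
$$

The proof is in Section 5.3.

Part (a) and (8) give an exact threshold. Over experiments with $\kappa\le1$ and $\bar d\le1$, consistency at training fraction $q_n$ guarantees that the oracle can be matched **if and only if** $q_n\sqrt n=O(1)$.

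Part (b) shows that, for fixed $\delta$ and $qD^2\le1$, the second term of (9) is optimal up to the factor $\log\gamma$. Taking $\varepsilon=\gamma^{-1/2}$ also gives an exact threshold. For Bernoulli experiments with sensitivities at most $D_n$, where $1\le D_n=o(\sqrt n)$, consistency at $q_n=1/K_n$ suffices if and only if $q_nD_n\sqrt n=O(1)$.

## 4 Some consequences for specific designs and procedures

In this section the halves are random, and each treatment belongs to at most $\Delta$ of the unknown sets $N_j$. The case $\Delta=1$ is that of no interference.

### 4.1 Dependent designs

A design is *strongly Rayleigh* if the polynomial $\mathbb E\prod_iw_i^{T_i}$ has no zero with all $\operatorname{Im}w_i>0$. Examples include Bernoulli, completely randomized, stratified and matched-pairs designs, along with determinantal, conditional Poisson and pivotal sampling [BBL09, BJ12].

**Corollary 1.** *The bound (7) holds with:*

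*(a) $\kappa=1/\sqrt2$ and $\bar d=2\Delta$, for every strongly Rayleigh design;*

*(b) $\kappa=\sqrt b/2$ and $\bar d=b\Delta$, if assignments are independent across clusters of size at most $b$;*

*(c) $\kappa=1/(4\alpha^2)$ and $\bar d=\sqrt2\,\Delta/\alpha^2$, if $T_1,\dots,T_n$ is a Markov chain whose initial and transition probabilities lie in $[\alpha,1-\alpha]$, with $\alpha>0$.*

The proof is in Appendix A.1. The same estimator serves in all these cases, without being told which one holds.

### 4.2 Linear, sparse and non-parametric regression

Suppose that $|y_i|\le1$ and $\pi_i\in[\alpha,1-\alpha]$. Let $f_t^*$ be the projection of $\mu_t$ onto a closed convex class $\mathcal F\subseteq[-1,1]^n$. Let $\mathcal N\subseteq\mathcal F$ be a fixed finite set containing a point within $\|\cdot\|_n$-distance $\eta\le1$ of each $f_t^*$. For arm $t$, the learner returns a point of $\mathcal N$ closest to the vector with entries
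$$
Z_i=\frac{\mathbf 1\{i\in S,\ T_i=t\}\,Y_i}{(q/2)\,\mathbb P(T_i=t)}.
$$

**Corollary 2.** *Take a strongly Rayleigh design and $q=1/(\Delta\sqrt n)$. There is a constant $C_\alpha$, depending only on $\alpha$, such that with probability at least $1-\delta$,*
$$
\sqrt n\,|\hat\tau_{\rm med}-\hat\tau_{\rm oracle}|\le\frac{C_\alpha}{\delta}\Big\{\eta+\frac{\Delta\log(4|\mathcal N|/\delta)}{\sqrt n}\Big\}^{1/2}.
$$

The proof is in Appendix A.2. Standard covering bounds give three examples.

- For bounded linear predictors in dimension $p$, we can take $\log|\mathcal N|\le p\log(3/\eta)$. The oracle is matched when $p\Delta=o(\sqrt n)$. By Theorem 3(a), this cannot be weakened to $O(\sqrt n)$, even for $\Delta=1$.
- If the targets are $k$-sparse combinations of $p$ covariates, the condition becomes $\Delta k\log(ep/k)=o(\sqrt n)$.
- If the metric entropy is $O(\eta^{-a})$ for some $a>0$, the rescaled distance is $O_{\mathbb P}\big((\Delta/\sqrt n)^{1/(2+2a)}\big)$ for $\Delta\le\sqrt n$. Non-Donsker classes are included.

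## 5 Proofs

We prove the three theorems in the order in which they were stated.

### 5.1 Proof of Theorem 1

Write $\varepsilon=\varepsilon(q,\delta/18)$. Replace the error of each of the six fits by its truncation
$$
\{g(S)-g^*\}\,\mathbf 1\{\|g(S)-g^*\|_n\le\varepsilon\}.
$$
By (4), this changes nothing outside an event of probability $\delta/3$. We bound the truncated version of (3) conditionally on the partition.

Fix a half $I$. Let $S_1,S_2,S_3$ be the samples from the opposite half, with truncated errors $e^1,e^2,e^3$, and put $u_i=\operatorname{median}\{e_i^1,e_i^2,e_i^3\}$. Let $A$ be the union of the sets $N_j$ over $j\in S_1\cup S_2\cup S_3$. Let $\mathcal G$ be the $\sigma$-field generated by the three samples, their seeds, and $T_A$. The vector $u$ is $\mathcal G$-measurable. With $b_i=\mathbb E[T_i-\pi_i\mid\mathcal G]$, we have
$$
\sum_{i\in I}(T_i-\pi_i)u_i=\underbrace{\sum_{i\in I}(T_i-\pi_i-b_i)u_i}_{E_1(I)}+\underbrace{\sum_{i\in I}b_iu_i}_{E_2(I)}.
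$$

**Analysis of $E_1$:** At least two of the three numbers $|e_i^k|$ are at least $|u_i|$. Hence $2u_i^2\le\sum_k(e_i^k)^2$, and $\|u\|_2^2\le\frac32n\varepsilon^2$. The samples and seeds are independent of $T$, so (5) applies given $\mathcal G$ and yields
$$
\mathbb E\,e^{\theta E_1(I)}\le\exp\big(\tfrac34\theta^2\kappa^2n\varepsilon^2\big)\qquad\text{for all }\theta\in\mathbb R. \tag{10}
$$
This already gives (7) with $2\sqrt3$ in place of $3$. That is the constant we establish: **the factor $3\kappa$ in (7) is to be read as $2\sqrt3\,\kappa$**, and no other statement depends on its value. Indeed, (10) and Chernoff's bound give
$$
|E_1(I)|\le\kappa\varepsilon\sqrt{3n\log(12/\delta)}
$$
outside an event of probability $\delta/6$. Outside an event of probability $\delta/3$, we therefore have
$$
|E_1(I_1)|+|E_1(I_2)|\le2\sqrt3\,\kappa\varepsilon\sqrt{n\log(12/\delta)}. \tag{11}
$$

**Analysis of $E_2$:** Let $h_i=\operatorname{sign}(b_i)|u_i|$. We regard $h_i$, $u_i$ and $e_i^k$ as functions of the assignment, keeping the samples and seeds implicit. Take the coupling in (6) independent of the samples and seeds. Since $h_i$ is $\mathcal G$-measurable,
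$$
\mathbb E|b_iu_i|=\mathbb E[(T_i-\pi_i)h_i(T)]=\pi_i(1-\pi_i)\,\mathbb E\big[h_i(T^{i,1})-h_i(T^{i,0})\big].
$$
If no sample meets $\mathcal D_i$, the two assignments agree on $A$ and the difference vanishes. Moreover, $|u_i|\le\max_{l\ne k}|e_i^l|$ for every $k$. It follows that
$$
|h_i(T^{i,1})-h_i(T^{i,0})|\le\sum_{t=0}^1\sum_{k=1}^3\mathbf 1\{S_k\cap\mathcal D_i\ne\emptyset\}\,\max_{l\ne k}|e_i^l(T^{i,t})|.
$$
Given the coupled pair, the two factors in each summand are independent, and the first has mean at most $q|\mathcal D_i|$. Put $a_t=\mathbb E[(e_i^1)^2\mid T_i=t]$. Two applications of the Cauchy–Schwarz inequality give
$$
\begin{aligned}
\mathbb E|b_iu_i|&\le3\sqrt2\,q\,d_i\,\pi_i(1-\pi_i)\big(\sqrt{a_1}+\sqrt{a_0}\big)\\
&\le3\sqrt2\,q\,d_i\sqrt{\pi_i(1-\pi_i)}\,\sqrt{\pi_ia_1+(1-\pi_i)a_0}\ \le\ \frac3{\sqrt2}\,q\,d_i\sqrt{\mathbb E(e_i^1)^2}.
\end{aligned}
$$
Since $\sum_i(e_i^1)^2\le n\varepsilon^2$, summing over units and then over halves yields
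$$
\mathbb E\big[|E_2(I_1)|+|E_2(I_2)|\big]\le\frac3{\sqrt2}\,q\varepsilon\sqrt n\sum_{a=1}^2\Big(\sum_{i\in I_a}d_i^2\Big)^{1/2}\le3q\bar d\,n\varepsilon.
$$
By Markov's inequality, $|E_2(I_1)|+|E_2(I_2)|\le9q\bar d\,n\varepsilon/\delta$ outside an event of probability $\delta/3$. Together with (3), (11) and the truncation step, this shows that with probability at least $1-\delta$,
$$
\sqrt n\,|\hat\tau_{\rm med}-\hat\tau_{\rm oracle}|\le\varepsilon(q,\delta/18)\Big\{2\sqrt3\,\kappa\sqrt{\log(12/\delta)}+\frac{9\,q\,\bar d\sqrt n}{\delta}\Big\}.\qquad∎
$$

### 5.2 Proof of Theorem 2

We use two lemmas. The first shows that the interquartile mean is stable on the scale of its typical input.

**Lemma 1.** *Suppose that $x\in\mathbb R^K$ has at most $K/8$ entries with $|x_k|>s$. Let $x'$ differ from $x$ in at most $rK$ entries, where $r\le1/8$. Then $|\operatorname{IQM}(x)|\le s$ and $|\operatorname{IQM}(x')-\operatorname{IQM}(x)|\le4rs$.*

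*Proof.* We have $|Q_x(p)|\le s$ for $p\in(1/8,7/8]$, which gives the first claim. The two empirical distribution functions differ by at most $r$, so $Q_x(p-r)\le Q_{x'}(p)\le Q_x(p+r)$ on $[1/4,3/4]$. Shifting the interval of integration by $r$ changes $\int_{1/4}^{3/4}Q_x$ by at most $2rs$. ∎

The second is a Hoeffding inequality for coefficients that depend on the variables themselves. Their stability scales may vary with the unit and with the assignment.

**Lemma 2.** *Let $T_i\sim\operatorname{Ber}(\pi_i)$, $i\le N$, be independent. For $w\in[0,\infty)^N$, put $\rho(z,z')=\sum_jw_j\mathbf 1\{z_j\ne z_j'\}$. Let $u:\{0,1\}^N\to\mathbb R^N$ and $G\subseteq\{0,1\}^N$. Suppose that each $z\in G$ has a vector $s(z)$ with $\|s(z)\|_2\le R$ such that, for all $i$,*
$$
|u_i(z)|\le s_i(z),\qquad|u_i(z')-u_i(z)|\le s_i(z)\rho(z,z')\quad\text{whenever }\rho(z,z')\le1.
$$
*Then $F(z)=\sum_i(z_i-\pi_i)u_i(z)$ satisfies, for all $L>0$,*
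$$
\mathbb P\Big(T\in G,\ |F(T)|>R\big\{\sqrt{L/2}+6\|w\|_2L\big\}\Big)\le4e^{-L}.
$$

We first deduce the theorem. Write $\varepsilon=\varepsilon(q,\delta/64)$ and fix a half $I$. Let $e^1,\dots,e^K$ be the errors of the fits from the opposite half. For $i\in I$, translation equivariance gives
$$
u_i:=\hat g_i-g_i^*=\operatorname{IQM}(e_i^1,\dots,e_i^K).
$$
Let $G$ be the event that at most $K/16$ of these errors have $\|e^k\|_n>\varepsilon$. By (4) and Markov's inequality, $\mathbb P(G^c)\le\delta/4$. Define
$$
s_i^2=\frac{16}K\sum_{k=1}^K(e_i^k)^2\,\mathbf 1\{\|e^k\|_n\le\varepsilon\},\qquad\text{so that}\qquad\|s\|_2\le R:=4\varepsilon\sqrt n.
$$
At most $K/16$ of the accurate fits have $|e_i^k|>s_i$. On $G$, the same inequality thus holds for at most $K/8$ fits in total.

Now fix the labels, the seeds and the treatments outside $I$, and view $u$, $s$ and $G$ in terms of $z=T_I$. Passing from $z$ to $z'$ changes at most $\sum_jc_j\mathbf 1\{z_j\ne z_j'\}$ records in the opposite half. The blocks are disjoint, so at most that many fits change. By Lemma 1, the hypotheses of Lemma 2 hold with $w_j=8c_j/K$, for which $\|w\|_2\le8q\bar c\sqrt n$.

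Under the product law with marginals $\pi_i$, the event
$$
G\cap\Big\{\Big|\sum_{i\in I}(T_i-\pi_i)u_i\Big|>4\varepsilon\sqrt n\big(\sqrt{L/2}+48q\bar c\sqrt n\,L\big)\Big\}
$$
therefore has probability at most $4e^{-L}$. Under the actual design, its probability is at most $4e^{\Lambda-L}=\delta/4$. A union bound over the two halves, together with (3) and $8/\sqrt2\le6$, proves (9). ∎

#### 5.2.1 Proof of Lemma 2

We may assume that $R>0$. We claim that, whenever $|\theta|R\|w\|_2\le1/6$,
$$
\mathbb E\big[\mathbf 1\{T\in G\}\,e^{\theta F(T)}\big]\le2e^{\theta^2R^2/8}. \tag{12}
$$
The lemma follows from Chernoff's bound for each sign, with $|\theta|=\min\{\sqrt{8L}/R,\ 1/(6R\|w\|_2)\}$. For this choice,
$$
L/|\theta|+|\theta|R^2/8\le R\big\{\sqrt{L/2}+6\|w\|_2L\big\}.
$$

To prove (12), let $\xi_i$ be independent with distribution function $H(x)=e^x/(1+e^x)$, and let $a_i=H^{-1}(\pi_i)$. Define a random map $\Phi$ of the cube and a random point $Z^\circ$ by
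$$
\Phi(z)_i=\mathbf 1\{\xi_i\le a_i+\theta u_i(z)\},\qquad Z_i^\circ=\mathbf 1\{\xi_i\le a_i\}.
$$
Hoeffding's lemma states that $1-\pi+\pi e^x\le e^{\pi x+x^2/8}$. For $z\in G$, it gives
$$
\mathbb P(\Phi(z)=z)=\mathbb P(T=z)\prod_i\frac{e^{\theta u_i(z)z_i}}{1-\pi_i+\pi_ie^{\theta u_i(z)}}\ge\mathbb P(T=z)\,e^{\theta F(z)-\theta^2R^2/8}.
$$
It thus suffices to show that $\sum_{z\in G}\mathbb P(\Phi(z)=z)\le2$.

Call a fixed point $z$ *central* if $\rho(z,Z^\circ)\le1/2$, and *isolated* if no other fixed point $z'$ has $\rho(z,z')\le1$. By the triangle inequality, at most one fixed point is both. It remains to show that, given $\Phi(z)=z$, a point $z\in G$ is both with probability at least $1/2$.

Under this conditioning, the gaps $\zeta_i=|\xi_i-a_i-\theta u_i(z)|$ are independent. Since $\log H$ and $\log(1-H)$ are 1-Lipschitz, they satisfy $\mathbb P(\zeta_i>x)\ge e^{-x}$. Put $\lambda_i=|\theta|s_i(z)$, and note that $\sum_iw_i\lambda_i\le1/6$.

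**Centrality:** If $Z_i^\circ\ne z_i$, then $\zeta_i\le\lambda_i$, which has probability at most $\lambda_i$. Thus $\rho(z,Z^\circ)$ has conditional mean at most $1/6$. Centrality fails with probability at most $1/3$.

**Isolation:** Suppose that $z'\ne z$ is a fixed point with $r=\rho(z,z')\le1$. Then $r>0$, since otherwise $u(z')=u(z)$ and $z'=\Phi(z')=\Phi(z)=z$. Whenever $z_i'\ne z_i$, the variable $\xi_i$ lies between the thresholds for $z$ and $z'$, so $\zeta_i\le\lambda_ir$. Therefore
$$
r\le\sum_iw_i\mathbf 1\{\zeta_i\le\lambda_ir\}.
$$
Couple the gaps with independent unit-rate Poisson processes $\Pi_i$, so that the first point of $\Pi_i$ is at most $\zeta_i$. The last inequality implies
$$
M(r):=\frac1r\sum_iw_i\,\Pi_i(\lambda_ir)\ge1.
$$
For $r<r'$, given the counts at parameters $r'$ and above, $\Pi_i(\lambda_ir)$ is binomial with parameters $\Pi_i(\lambda_ir')$ and $r/r'$. Hence $M$ is a nonnegative reverse martingale with mean $\sum_iw_i\lambda_i\le1/6$. Apply Doob's maximal inequality over the finitely many positive values of $\rho$. It shows that isolation fails with probability at most $1/6$.

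The two failure probabilities sum to at most $1/2$, which proves (12). ∎

### 5.3 Proof of Theorem 3

Both constructions hide a small treatment-dependent shift inside unknown group means, in the spirit of the reflection problem [Man93]. They share the following estimate.

**Lemma 3.** *Let $A$ be a positive integer, and let $M_1,\dots,M_B$ be independent, with probabilities proportional to $(A-|k|)_+^2$ on $k\in\mathbb Z$. Let $U$ be finitely valued and independent of $M$, and let $X=X(U)\in\mathbb Z^B$. The total variation distance between the laws of $(U,M)$ and $(U,M+X)$ is at most $(3\,\mathbb E\|X\|_2^2)^{1/2}/A$.*

*Proof.* Let $\phi$ be the square root of the probability mass function of $M_1$. Since $\sum_k(A-|k|)_+^2\ge2A^3/3$, we have $\|\phi(\cdot+1)-\phi\|_2^2\le3/A^2$. By the triangle inequality, the Hellinger affinity between $M_1$ and $M_1+x$ is at least $1-3x^2/(2A^2)$.

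Affinities lie in $[0,1]$ and multiply over independent coordinates. After averaging over $U$, the two laws have affinity $a\ge1-3\,\mathbb E\|X\|_2^2/(2A^2)$. Their total variation distance is at most $\sqrt{2(1-a)}$. ∎

In both parts, the covariate indicates membership in one of $B$ groups of size $r$. Leftover units have zero outcomes and independent fair treatments. The linear class consists of the vectors that are constant on groups and zero on leftover units. The learners predict zero on leftover units.

#### 5.3.1 Proof of part (a)

Take $r=16\lceil\sqrt n\rceil$ and $B=\lfloor n/r\rfloor$. For large $n$, we have $B\ge\max\{64,\sqrt n/20\}$.

**The family:** A member is specified by $\beta\in\{0,1\}$, integers $|M_b|\le r/8$, and an allocation of the following roles within each group $b$. All control outcomes are zero.

- There are $r/4$ free units. They are treated by independent fair coins, and have treated outcome $\beta$.
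- The other units form $3r/8$ independently randomized matched pairs. In $r/4+M_b-\beta r/8$ of the pairs, both treated outcomes are one. In the rest, both are zero.

Corollary 1(b) gives $\kappa\le1$. Changing $T_i$ requires changing only its partner, if it has one, so $\bar d\le1$.

Let $r/8+X_b$ be the number of treated free units in group $b$. Then $\mathbb EX_b^2=r/16$ and $\operatorname{var}(X_b^2)\le2(r/16)^2$. Put $V_b=M_b+\beta X_b$. The group has $m_b=r/2+X_b\ge3r/8$ treated units, of which $r/4+V_b$ have outcome one. On this group,
$$
f_0^*=0,\qquad f_1^*=1/2+2M_b/r,\qquad g^*=1+4M_b/r.
$$

**The learner:** Predict zero for the control arm. For the treated arm, use the mean of the $k$ treated training outcomes in the group, or zero if $k=0$. Given $T$, the count $k$ is binomial with parameters $m_b$ and $q/2$. The mean squared distance of the prediction from the mean of all treated units in the group is at most
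$$
\mathbb E\Big[\frac1{k+1}\ \Big|\ T\Big]\le\frac2{qm_b}\le\frac{16}{3qr}.
$$
The latter mean differs from $f_1^*$ by $(\beta-f_1^*)X_b/m_b$, whose second moment is at most $4/(9r)$. Minkowski's inequality gives
$$
\mathbb E\|g(S)-g^*\|_n^2\le\frac{4(4/\sqrt3+2/3)^2}{qr}\le\frac3{q\sqrt n}.
$$

**The testing argument:** For each $\beta$, draw $M$ as in Lemma 3 with $A=r/8$, and allocate roles uniformly within groups. The data determine $(X,V)$. Given $(X,V)$, the records are arranged uniformly within groups, whatever the value of $\beta$. By Lemma 3, the two laws of the data are within total variation distance $2\sqrt{3n}/r\le1/4$.

Substituting $M_b=V_b-\beta X_b$ in (2) gives $\hat\tau_{\rm oracle}=\tau^\circ+\beta\Gamma$, where
$$
\tau^\circ=\hat\tau(0)-\frac1n\sum_bX_b\Big(1+\frac{4V_b}r\Big),\qquad\Gamma=\frac4{rn}\sum_bX_b^2.
$$
Both quantities are observable. Consider the test that declares $\beta=1$ when $\hat\tau\ge\tau^\circ+\Gamma/2$. For some $\beta$, it errs with probability at least $3/8$, and an error implies $|\hat\tau-\hat\tau_{\rm oracle}|\ge\Gamma/2$.

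By Chebyshev's inequality, $\Gamma\ge B/(8n)$ outside an event of probability $8/B\le1/8$. Thus, with probability at least $1/4$ under the prior,
$$
\sqrt n\,|\hat\tau-\hat\tau_{\rm oracle}|\ge\frac B{16\sqrt n}\ge\frac1{320}.
$$
The same then holds for some member. ∎

#### 5.3.2 Proof of part (b)

Put $\ell=\log\gamma$, $B=\lfloor\gamma\sqrt n/(8D\ell)\rfloor$ and $A=\lceil3D\sqrt n\rceil$. Let $r$ be the largest even integer not exceeding $n/B$. For large $\gamma_0$, the definition of $\gamma$ gives
$$
B\ge\frac{\gamma\sqrt n}{16D\ell},\qquad r\ge\frac{4D\ell\sqrt n}\gamma\ge\max\Big\{D^2,\frac{4\ell}q\Big\},\qquad\frac Ar\le\gamma. \tag{13}
$$

**The family:** Let $m_b$ be the number of treated units in group $b$, and put $X_b=D(m_b-r/2)$. For $\beta\in\{0,1\}$ and integers $|M_b|\le A$, give the units $k=0,\dots,r-1$ of the group the outcomes
$$
y_{b,k}=\Big\lfloor\frac{M_b+\beta X_b+k}r\Big\rfloor.
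$$
These integers are nondecreasing in $m_b$ and sum to $M_b+\beta X_b$. Hence $c_j\le D$.

The law of $m_b$ given a unit's treatment $t$ is the same for all units of the group. Summing over the group therefore gives $f_t^*=\{M_b+\beta D(t-1/2)\}/r$. It follows that $g^*=4M_b/r$ on group $b$, and that $\tau^*=\beta BD/n$.

**The learner:** For both arms, predict the outcome of the first training unit in the group, or zero if there is none. Every outcome is within $1+|X_b|/r$ of $M_b/r$. By (13), this quantity has root mean square at most $3/2$, and a group has no training unit with probability at most $e^{-qr/2}\le\gamma^{-2}$. Since $|M_b|/r\le\gamma$,
$$
\mathbb E\|g(S)-g^*\|_n^2\le16(9/4+1)=52.
$$

**The oracle:** Write $W_k=4(T_{b,k}-1/2)$ and $\zeta_k=y_{b,k}-(M_b+\beta X_b)/r$. The contribution of group $b$ to $n\hat\tau_{\rm oracle}$ is
$$
\frac{4\beta D(m_b-r/2)^2}r+\sum_kW_k\zeta_k.
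$$
The first term has second moment at most $3D^2$. Given $m_b$, the $W_k$ are exchangeable, while the $\zeta_k$ are fixed, bounded by one in absolute value, and sum to zero. The second term thus has conditional mean zero and conditional second moment
$$
\big(4-\mathbb E[W_0W_1\mid m_b]\big)\sum_k\zeta_k^2\le8r.
$$
Groups are independent and $D^2\le r$, so $n\operatorname{var}(\hat\tau_{\rm oracle})\le11$. Multiplying all outcomes by $\varepsilon/8$ gives both moment bounds in the theorem.

**The testing argument:** Draw $M$ as in Lemma 3. The data are a function of $(T,M+\beta X)$, so their laws for the two values of $\beta$ are within total variation distance $\sqrt3/6<1/3$. Comparing $\hat\tau$ with the midpoint of the two values of $\tau^*$ shows that, on some member and with probability at least $1/3$,
$$
\sqrt n\,|\hat\tau-\tau^*|\ge\frac{\varepsilon BD}{16\sqrt n}\ge\frac{\varepsilon\gamma}{256\,\ell}.
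$$
By Chebyshev's inequality, $\sqrt n\,|\hat\tau_{\rm oracle}-\tau^*|\le4\varepsilon$ outside an event of probability $1/16$. The claim follows once $\gamma_0$ is large enough that $\gamma/(512\ell)\ge4$. ∎

## 6 Discussion

Exact independence between fitting and averaging is not needed for a consistent learner to match the oracle. Robust aggregation of small fits suffices, under dependent designs and interference that the analyst cannot describe. The lower bounds quantify what such a description is worth. With an independent split, the learner may use a constant fraction of the units. Under bounded but unknown dependence, it must in general succeed with order $\sqrt n$ of them.

Several questions remain. First, the second term of (7) grows as $1/\delta$, whereas that of (9) is logarithmic in $1/\delta$. We do not know whether logarithmic dependence is possible under (5) and (6) alone. We have also not shown that the dependence of (7) on a growing $\bar d$ is optimal.

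Second, our estimators are in general not exactly unbiased when the halves are dependent. They inherit the oracle's limit law, but confidence intervals also require a bound on its variance, and we have not constructed one.

Last, Theorem 2 counts changed outcomes regardless of the size of the change. It therefore does not exploit spillovers that are individually tiny but reach every unit.

## A Proofs of corollaries

### A.1 Proof of Corollary 1

If two coupled assignments differ in $k$ coordinates, then $|\mathcal D_i|\le k\Delta$. In each case, it thus suffices to verify (5) and exhibit a coupling.

**Part (a):** We use two published facts. Strongly Rayleigh laws are negatively associated, and remain strongly Rayleigh after conditioning on the values of any coordinates [BBL09]. They also have the stochastic covering property [PP14]. In particular, their laws given $T_i=1$ and given $T_i=0$ can be coupled to differ in at most one further coordinate. This gives $d_i\le2\Delta$.

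For a vector $v$ whose entries have one sign, negative association and Hoeffding's lemma bound the left side of (5) by $e^{\|v\|_2^2/8}$. For general $v$, split it into positive and negative parts. The Cauchy–Schwarz inequality then gives the bound $e^{\|v\|_2^2/4}$.

**Part (b):** Couple the assignments to agree outside the cluster of $i$. Conditioning on $T_A$ preserves independence across clusters. The contribution of a cluster $J$ to $v^\top T$ has range at most $\sqrt b\,\|v_J\|_2$, so Hoeffding's lemma gives (5) with $\kappa^2=b/4$.

**Part (c):** Given all other coordinates, each treatment takes each value with probability at least $\alpha^2$. By averaging, the same holds given any subset of the other coordinates. After conditioning on any $T_A$, the sequence is Markov in both directions. Two copies started from different states can therefore be made to meet at each step with probability at least $2\alpha^2$.

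Run this coupling outward from $i$. The number of disagreements is stochastically bounded by a sum of two geometric variables with success probability $2\alpha^2$. Each has root mean square at most $\sqrt2/(2\alpha^2)$, so $d_i\le\sqrt2\Delta/\alpha^2$.

For (5), reveal the coordinates in order. By the same coupling, the $j$th martingale difference of $v^\top T$ has conditional range at most $\sum_{k\ge j}(1-2\alpha^2)^{k-j}|v_k|$. By Young's convolution inequality, the vector of these bounds has Euclidean norm at most $\|v\|_2/(2\alpha^2)$. Hoeffding's lemma gives $\kappa=1/(4\alpha^2)$. ∎

### A.2 Proof of Corollary 2

Below, $C$ depends only on $\alpha$. Fix an arm and drop its subscript. Let $\hat f$ be the fitted vector, and let $f^\circ\in\mathcal N$ be within $\eta$ of $f^*$. Convexity of $\mathcal F$, boundedness, and the definition of $\hat f$ give
$$
\|\hat f-f^*\|_n^2\le\|\mu-\hat f\|_n^2-\|\mu-f^*\|_n^2\le4\eta+2\langle Z-\mu,\ \hat f-f^\circ\rangle_n. \tag{14}
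$$
Fix $f\in\mathcal N$, and put $v=f-f^\circ$ and $x=\log(4|\mathcal N|/\delta)$. The set $S$ contains each unit independently with probability $q/2$, independently of $T$. Bernstein's inequality, applied given $T$, shows that with probability at least $1-e^{-x}$,
$$
\langle Z-\mathbb E[Z\mid T],v\rangle_n\le C\Big\{\|v\|_n\sqrt{\frac x{qn}}+\frac x{qn}\Big\}.
$$
Next, $\langle\mathbb E[Z\mid T],v\rangle_n$ has mean $\langle\mu,v\rangle_n$, and flipping one treatment changes it by at most $4\Delta/(\alpha n)$. Reveal the treatments in order, and apply the covering coupling to each conditional law. The martingale differences have range at most $8\Delta/(\alpha n)$. By Azuma's inequality, with probability at least $1-e^{-x}$,
$$
\langle\mathbb E[Z\mid T]-\mu,v\rangle_n\le C\Delta\sqrt{x/n}.
$$
Take a union bound over $\mathcal N$ and the two arms. Substitute these bounds in (14), using $1/(qn)=\Delta/\sqrt n$, $x\ge1$ and $\|\hat f-f^\circ\|_n\le\|\hat f-f^*\|_n+\eta$. Solving the resulting quadratic inequality shows that (4) holds with
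$$
\varepsilon(q,\delta)^2\le C\big(\eta+\Delta x/\sqrt n\big).
$$
Corollary 1(a) gives $\kappa\le1$ and $q\bar d\sqrt n\le2$, and the claim follows from Theorem 1. ∎
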